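\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}
\title{A correction and a short proof of the error bounds for multi-sample estimation of the centered log-ratio matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Microbiome read counts are often analyzed on the centered log-ratio (\textsc{clr}) scale. Li, Li and Cao estimate the \textsc{clr} matrix by nuclear-norm penalized likelihood and state error bounds under exact and approximate low rank. We show that their main theorem is false as printed: for a bounded matrix of rank two, it fails for every value of the tuning parameter. Their proof tacitly assumes a lower bound on the fitted proportions. With that bound imposed and the order of the tuning parameter corrected, we prove the stated rates over the whole stated range of sample sizes. The proof consists of a scalar inequality, Mirsky's singular value inequality and one application of the matrix Bernstein inequality. It needs neither empirical process theory nor a decomposition of the error along singular subspaces. It also covers the unconstrained estimator, at the price of a squared logarithm of the smallest fitted proportion.
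\end{abstract}

\begin{keyword}
Approximate low rank \sep Metagenomics \sep Mirsky's inequality \sep Nuclear norm
\end{keyword}
\end{frontmatter}

\section{Introduction}

A microbiome study records how many sequencing reads from each of $n$ samples belong to each of $p$ bacterial taxa. Such counts carry only relative information, which is commonly expressed through log-ratios \cite{Aitchison}. Zero counts make the empirical log-ratios infinite, and one remedy is to pool the samples through a low-rank model. Cao, Zhang and Li \cite{CZL} put a nuclear norm penalty on the matrix of compositions, whose entries they bound from below. Bigot and Deledalle \cite{BD} and Li, Li and Cao \cite{LLC} penalize the centered log-ratio (\textsc{clr}) matrix and impose no such bound. The main theorem of \cite{LLC} states that, with $N$ reads and rank $r$, the squared error per entry is of order $r(n+p)\log(n+p)/N$.

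The argument in \cite{LLC} follows the matrix completion analysis of \cite{NW}. It uses a cone condition, peeling, symmetrization, contraction and concentration of a supremum. Related bounds for multinomial logit models with bounded entries appear in \cite{OTX,KU,TWKB}. The shortest earlier argument for a comparable result that we know of is Lafond's \cite[Theorems 9--11]{Lafond}, adapted from \cite{KLT}. It concerns scalar exponential families with an entrywise constraint. It avoids empirical processes by using first-order optimality, and it brings in the rank by projecting on singular subspaces.

This paper gives a simpler proof, but the statement has to be corrected first. \emph{Theorems 1 and 3 of \cite{LLC} are false as printed}, however the penalty is tuned (Theorem~\ref{thm:counter}). We make two changes. The fitted proportions are kept above a floor, as the proof in \cite{LLC} implicitly assumes, and the tuning parameter has order $N^{-1/2}$ in place of $N^{-1}$. Neither change suffices alone. With both, the stated rates hold with no further assumption on the true matrix or on $N$.

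We keep the first-order optimality step of \cite{KLT,Lafond} and the usual Bernstein bound for the score. Two devices replace everything else. The curvature of the likelihood is read off entry by entry from a logarithmic mean, so no Hessian appears. The rank enters through Mirsky's inequality \cite{Mirsky}, which reduces the problem to an inequality between two lists of singular values. This use of Mirsky's inequality is borrowed from Oymak, Mohan, Fazel and Hassibi \cite{OMFH}, who applied it to recovery from linear measurements. The exact low-rank bound then follows from the Cauchy--Schwarz inequality, and the approximate one from H\"older's inequality, with no truncation rank to choose. The whole proof is in \ref{app:main}.

\section{The Poisson-Multinomial Model and Notation}

Let $p\ge2$, and let $X^*\in\Reals^{n\times p}$ have positive entries and rows $X_i^*$ that sum to one. Its \textsc{clr} matrix $Z^*$ is obtained by taking entrywise logarithms and centering each row. Thus $Z^*\one_p=0$ and $X^*=\softmax(Z^*)$, where $\softmax(Z)_{ij}=e^{Z_{ij}}/\sum_l e^{Z_{il}}$. The rows of the count matrix $W$ are independent, with
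\[
N_i\sim\mathrm{Pois}(\nu_i),\qquad W_i\mid N_i\sim\mathrm{Mult}(N_i,X_i^*).
\]
We write
\[
N=\sum_iN_i,\qquad d=n+p,\qquad a=p\min_{i,j}X^*_{ij},\qquad b=p\max_{i,j}X^*_{ij},
\]
so that $a\le1\le b$. Singular values $\sigma_k(\cdot)$ are listed in decreasing order. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $x_+=x\vee0$.

\section{Regularized Estimation with a Floor on the Fitted Proportions}
\label{sec:estimator}

The normalized negative log-likelihood and its gradient are
\begin{equation}\label{eq:loss}
\cL_N(Z)=-\frac1N\sum_{i,j}W_{ij}\log\softmax(Z)_{ij},\qquad
\nabla\cL_N(Z)=\frac1N\{\diag(N_i)\softmax(Z)-W\}.
\end{equation}
For $\lambda>0$ and a floor $0\le\epsilon\le a/p$, let
\begin{equation}\label{eq:estimator}
\hat Z\in\arg\min_{Z\in\cS_\epsilon}\ \cL_N(Z)+\lambda\|Z\|_*,\qquad
\cS_\epsilon=\Big\{Z:\ Z\one_p=0,\ \min_{i,j}\softmax(Z)_{ij}\ge\epsilon\Big\},
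\end{equation}
and put $\hat X=\softmax(\hat Z)$. Each function $-\log\softmax(Z)_{ij}$ is convex and nonnegative. Hence $\cS_\epsilon$ is a closed convex set containing $Z^*$, and a minimizer exists. The choice $\epsilon=0$ gives the estimator of \cite{LLC}.

Our bounds depend on the floor only through
\[
\kappa=1+\left(\log\frac{\min_{i,j}X^*_{ij}}{\min_{i,j}\hat X_{ij}}\right)_+ .
\]
If $\epsilon>0$, then $\kappa\le\kappa_\epsilon=1+\log\{a/(p\epsilon)\}$. So $\kappa=1$ when $\epsilon=a/p$, and a conservative floor costs only a logarithm. In particular,
\begin{equation}\label{eq:floor}
a^2/(bp)\le\epsilon\le a/p\quad\Longrightarrow\quad\kappa\le1+\log(b/a)\le b/a.
\end{equation}
The proof of \cite[Lemma 13]{LLC} uses $|\log\hat X_{ij}-\log X^*_{ij}|\le\log(b/a)$ without justification. That inequality implies $\hat X_{ij}\ge a^2/(bp)$, which is the lowest floor in \eqref{eq:floor}.

\section{Theoretical Properties of the Estimator}

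This section states the upper bounds, numbered as in \cite{LLC}, and then the counterexample. The proofs are in the appendices. The assumption on the read depths is that of \cite{CZL,LLC}.

\begin{assum}\label{assum}
The shares $R_i=N_i/N$ satisfy $\alpha/n\le R_i\le\beta/n$ for all $i$, where $0<\alpha\le1\le\beta$ are constants.
\end{assum}

Probabilities are conditional on $N_1,\dots,N_n$ unless stated otherwise. One can also read $R_i$ as the expected share, and \S\ref{sec:readings} covers that reading.

\subsection{Error bounds for an exactly low-rank matrix}

In our notation, Theorem 1 of \cite{LLC} asserts that, if $\rank(Z^*)\le r$ and $N\ge d\log d$, then
\begin{equation}\label{eq:printed}
\frac1{np}\|\hat Z-Z^*\|_F^2\le C\,\frac{b^2(\beta\vee b)}{\alpha a^4}\cdot\frac{rd\log d}{N}
\end{equation}
with probability at least $1-3/d$, where $C$ does not depend on $n,p,r$. It takes $\epsilon=0$ and $\lambda=\delta(\beta\vee b)\log d/(a^2N)$, with $\delta$ unspecified. We take instead
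\begin{equation}\label{eq:lambda}
\lambda=\delta\sqrt{\frac{v\log d}{N}},\qquad v=(\beta\vee b)\Big(\frac1n+\frac1p\Big),\qquad\delta\ge6.
\end{equation}

\begin{thm}\label{thm:exact}
Suppose that Assumption~\ref{assum} holds, $N\ge d\log d$, $0\le\epsilon\le a/p$, and $\lambda$ is given by \eqref{eq:lambda}. If $\rank(Z^*)\le r$, then with probability at least $1-1/d$,
\[
\frac1{np}\|\hat Z-Z^*\|_F^2\le4\delta^2\,\frac{\kappa^2(\beta\vee b)}{\alpha^2a^2}\cdot\frac{rd\log d}{N}.
\]
In particular, \eqref{eq:printed} holds with $C=4\delta^2/\alpha$ for every floor in \eqref{eq:floor}.
\end{thm}

The same proof bounds the error of the fitted compositions. The upper limit on $N$ in \cite[Corollary 2]{LLC} is not needed.

\begin{cor}\label{cor:KL}
Under the conditions of Theorem~\ref{thm:exact}, and on the same event,
\[
\frac1n\sum_{i=1}^nD_{KL}(X_i^*,\hat X_i)\le4\delta^2\,\frac{\kappa(\beta\vee b)}{\alpha^2a}\cdot\frac{rd\log d}{N}.
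\]
\end{cor}

\subsection{Error bounds for an approximately low-rank matrix}

For $0\le q\le1$, let $\mathcal B_q(\rho_q)$ be the set of matrices with zero row sums and $\sum_k\sigma_k(Z)^q\le\rho_q$. We set $0^0=0$, so that $\rho_0$ bounds the rank.

\begin{thm}\label{thm:approx}
Replace the rank condition in Theorem~\ref{thm:exact} by $Z^*\in\mathcal B_q(\rho_q)$. Then with probability at least $1-1/d$,
\[
\frac1{np}\|\hat Z-Z^*\|_F^2\le\frac{\rho_q}{(np)^{q/2}}\left\{4\delta^2\,\frac{\kappa^2(\beta\vee b)}{\alpha^2a^2}\cdot\frac{d\log d}{N}\right\}^{1-q/2}.
\]
\end{thm}

The right-hand side stated in \cite[Theorem 3]{LLC}, under an additional upper limit on $N$, is
\[
\frac{C\rho_q}{a}\Big(\frac pn\Big)^{q/2}\left\{\frac{b^4(\beta\vee b)}{\alpha a^4}\cdot\frac{d\log d}{N}\right\}^{1-q/2}.
\]
For a floor in \eqref{eq:floor}, our bound is smaller by a factor $p^q$ and is no worse in $a$, $b$ and $\beta$. It does have $\alpha^{-2}$ in place of $\alpha^{-1}$. Theorem 1 of \cite{LLC} allows this, but Corollary 2 and Theorem 3 there claim a constant free of $\alpha$. \ref{app:constants} shows that $\alpha^{-2}$ cannot be improved in Theorems~\ref{thm:exact} and~\ref{thm:approx}, and that subsampling to equal depths restores $\alpha^{-1}$.

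\subsection{Random depths and expected error}
\label{sec:readings}

The statements in \cite{LLC} admit two further readings. The proofs there assign reads to samples at random with probabilities $R_i$. Also, the displayed bounds contain an expectation sign, although they are asserted with high probability.

\begin{prop}\label{prop:readings}
{\upshape(i)} Take $R_i=\nu_i/\sum_l\nu_l$ in Assumption~\ref{assum}, and condition only on $N$. Then Theorems~\ref{thm:exact} and~\ref{thm:approx} hold with probability at least $1-2/d$, with their bounds multiplied by $4$.

{\upshape(ii)} Let $\epsilon>0$ and $r\ge1$. With either meaning of $R_i$, the bound of Theorem~\ref{thm:exact} holds in expectation, with $\kappa_\epsilon$ in place of $\kappa$ and multiplied by $10$.
\end{prop}

\subsection{Failure of the bounds without a floor}

The factor $\kappa$ cannot be dropped when $\epsilon=0$, even if $\lambda$ is chosen with knowledge of both $W$ and $Z^*$.

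\begin{thm}\label{thm:counter}
There is an absolute constant $c>0$ and, for all large $n$ and $p=2n$, a \textsc{clr} matrix $Z^*$ of rank two with $\max_{i,j}|Z^*_{ij}|\le1$, such that the following holds. Let either $N_i=p$ for all $i$, or $N_i\sim\mathrm{Pois}(p)$ for all $i$. With probability tending to one, every solution of \eqref{eq:estimator} with $\epsilon=0$ and any $\lambda>0$ satisfies
\[
\|\hat Z-Z^*\|_F^2\ge c\,n^{3/2}.
\]
\end{thm}

Here $R_i=1/n$ in the respective sense, $e^{-2}\le a\le b\le e^2$, and $N/(np)\to1$. So \eqref{eq:printed} would give $\|\hat Z-Z^*\|_F^2=O(n\log n)$. This refutes Theorem 1 of \cite{LLC}, and Theorem 3 there with $q=0$, both in probability and in expectation. The depth $N=np$ is among those used in the simulations of \cite{LLC}.

Our two changes correspond to two steps of that paper. Its Lemma 9 bounds the Kullback--Leibler divergence below by $(a/p)\|\hat Z-Z^*\|_F^2$ for arbitrary $\hat Z$, whereas the divergence grows only linearly in $\hat Z$. Its Lemma 10 bounds the score by a multiple of $\log d/N$, whereas the score has order $N^{-1/2}$ for fixed $n$ and $p$.

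\section{Discussion}

The rates announced in \cite{LLC} are correct for a suitably tuned estimator whose fitted proportions are not too small. Their proof is short because the Bregman divergence of the multinomial loss depends on the data only through the depths. Given the depths, the only random quantity left to control is the score at $Z^*$.

For the unconstrained estimator, $\kappa\le1-\log(p\min_{i,j}\hat X_{ij})$ can be checked after fitting. Moreover, $\kappa\le2$ with high probability once $N$ exceeds a constant multiple of $npd\log d$ (\ref{app:constants}). Our counterexample has singular vectors with much of their mass on a few samples and taxa, so it does not contradict the numerical results of \cite{LLC}. We have not determined whether an incoherence condition can replace the floor for all $N\ge d\log d$.

\appendix

\section{Proof of the Upper Bounds}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:exact}, Corollary~\ref{cor:KL} and Theorem~\ref{thm:approx}}

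Put
\[
\Delta=\hat Z-Z^*,\qquad G=-\nabla\cL_N(Z^*),\qquad
\mu=\frac{\alpha a}{\kappa np},\qquad\tau=\frac{2\lambda}{\mu}.
\]
Since $\tau^2/(np)$ is the expression in braces in Theorem~\ref{thm:approx}, both theorems are restatements of the following bound.

\begin{thm}\label{thm:general}
Under the conditions of Theorem~\ref{thm:approx}, $\|\Delta\|_F^2\le\rho_q\tau^{2-q}$ with probability at least $1-1/d$.
\end{thm}

We use two lemmas, proved in the next subsection.

\begin{lem}\label{lem:curvature}
For every row $i$, $\ \langle\hat X_i-X_i^*,\Delta_i\rangle\ge\dfrac{a}{\kappa p}\|\Delta_i\|_2^2$.
\end{lem}

\begin{lem}\label{lem:score}
If $N\ge d\log d$ and $\theta\ge3$, then $\Prob\big(\|G\|_2\ge\theta\sqrt{v\log d/N}\big)\le d^{1-3\theta/4}$. In particular, $\|G\|_2\le\lambda/2$ with probability at least $1-1/d$. This holds with either meaning of $R_i$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
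For $0<t\le1$ the matrix $\hat Z-t\Delta$ is feasible. Optimality of $\hat Z$ and convexity of the norm give
$\cL_N(\hat Z)-\cL_N(\hat Z-t\Delta)\le t\lambda(\|Z^*\|_*-\|\hat Z\|_*)$.
Divide by $t$, let $t\downarrow0$, and add $\langle G,\Delta\rangle$ to both sides. By \eqref{eq:loss},
\[
J:=\sum_i\frac{N_i}{N}\langle\hat X_i-X_i^*,\Delta_i\rangle\le\langle G,\Delta\rangle+\lambda\big(\|Z^*\|_*-\|\hat Z\|_*\big).
\]
Mirsky's inequality \eqref{eq:mirsky}, applied to $Z^*$ and $-\Delta$, gives
\[
\|\hat Z\|_*\ge\sum_k|\sigma_k(Z^*)-\sigma_k(\Delta)|=\|Z^*\|_*+\|\Delta\|_*-2\Phi,
\qquad\Phi:=\sum_k\min\{\sigma_k(Z^*),\sigma_k(\Delta)\}.
\]
Since $\langle G,\Delta\rangle\le\|G\|_2\|\Delta\|_*$, it follows that
\begin{equation}\label{eq:basic}
J\le2\lambda\Phi+(\|G\|_2-\lambda)\|\Delta\|_*.
\end{equation}
By Lemma~\ref{lem:curvature} and Assumption~\ref{assum}, $J\ge\mu\|\Delta\|_F^2$. By Lemma~\ref{lem:score}, the last term of \eqref{eq:basic} is nonpositive with probability at least $1-1/d$. On that event,
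\[
\|\Delta\|_F^2\le\tau\Phi.
\]
If $q=0$, then $\Phi$ has at most $\rho_0$ nonzero terms, so $\Phi\le\sqrt{\rho_0}\,\|\Delta\|_F$ and the theorem follows. If $q>0$, bound each minimum by a weighted geometric mean and use H\"older's inequality:
\[
\Phi\le\sum_k\{\sigma_k(Z^*)^q\}^{\frac1{2-q}}\{\sigma_k(\Delta)^2\}^{\frac{1-q}{2-q}}
\le\rho_q^{\frac1{2-q}}\big(\|\Delta\|_F^2\big)^{\frac{1-q}{2-q}}.
\]
Hence $(\|\Delta\|_F^2)^{1/(2-q)}\le\tau\rho_q^{1/(2-q)}$, as claimed.
\end{proof}

For Corollary~\ref{cor:KL}, the identity in \eqref{eq:jeffreys} below shows that $\langle\hat X_i-X_i^*,\Delta_i\rangle=D_{KL}(X_i^*,\hat X_i)+D_{KL}(\hat X_i,X_i^*)$. On the same event, therefore,
\[
\frac\alpha n\sum_iD_{KL}(X_i^*,\hat X_i)\le J\le2\lambda\sqrt r\,\|\Delta\|_F\le2\lambda r\tau,
\]
which is the stated bound.

\subsection{Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
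Let $T_j=\log\hat X_{ij}-\log X^*_{ij}$. Then $\Delta_i$ is $T$ minus its mean, so $\|\Delta_i\|_2\le\|T\|_2$. The entries of $\hat X_i-X_i^*$ sum to zero, so
\begin{equation}\label{eq:jeffreys}
\langle\hat X_i-X_i^*,\Delta_i\rangle=\sum_j(\hat X_{ij}-X^*_{ij})T_j=\sum_jT_j^2\int_0^1(X^*_{ij})^{1-t}\hat X_{ij}^{\,t}\,dt.
\end{equation}
By the definition of $\kappa$, the integrand is at least $(a/p)e^{-(\kappa-1)t}\ge(a/p)(1-t)^{\kappa-1}$, whose integral is $a/(\kappa p)$.
\end{proof}

Estimates of this kind are familiar from the self-concordant analysis of the logistic loss \cite{Bach}.

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let read $k$ belong to sample $i_k$ and taxon $j_k$, and put $Y_k=e_{i_k}(e_{j_k}^T-X^*_{i_k})$, where the $e$'s are standard basis vectors. Then $NG=\sum_kY_k$. Whether the $i_k$ are fixed or drawn independently with probabilities $R_i$, the $Y_k$ are independent and centered, with $\|Y_k\|_2\le\sqrt2$. Given $i_k=i$,
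\[
\E\,Y_kY_k^T=(1-\|X_i^*\|_2^2)\,e_ie_i^T\preceq e_ie_i^T,\qquad
\E\,Y_k^TY_k=\diag(X_i^*)-X_i^{*T}X_i^*\preceq(b/p)I.
\]
So the two variance sums in \eqref{eq:bernstein} have norms at most $N\beta/n$ and $Nb/p$, and we may take $V=Nv$. Let $t=\theta\sqrt{V\log d}$. Since $v\ge4/d$, we have $V\ge4\log d$. Hence $t\le\theta V/2$ and $V+\sqrt2\,t/3\le2\theta V/3$. Now \eqref{eq:bernstein} gives $\Prob(\|NG\|_2\ge t)\le d\exp(-\tfrac34\theta\log d)$.
\end{proof}

\subsection{The two classical inequalities}

The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} applies to independent centered $n\times p$ matrices $Y_k$ with $\|Y_k\|_2\le B$. If $\|\sum_k\E Y_kY_k^T\|_2$ and $\|\sum_k\E Y_k^TY_k\|_2$ are at most $V$, then for all $t\ge0$,
\begin{equation}\label{eq:bernstein}
\Prob\Big(\Big\|\sum_kY_k\Big\|_2\ge t\Big)\le(n+p)\exp\Big(-\frac{t^2/2}{V+Bt/3}\Big).
\end{equation}

Mirsky's inequality \cite{Mirsky} for the nuclear norm says that, for matrices of the same size,
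\begin{equation}\label{eq:mirsky}
\sum_k|\sigma_k(A)-\sigma_k(B)|\le\|A-B\|_*.
\end{equation}
We recall the textbook proof \cite{Bhatia}. For symmetric $A$ and $B$, the matrix $C=B+(A-B)_+=A+(B-A)_+$ dominates both. The ordered eigenvalues therefore satisfy $|\ell_k(A)-\ell_k(B)|\le2\ell_k(C)-\ell_k(A)-\ell_k(B)$, and the right-hand sides sum to $\|A-B\|_*$. In general, apply this to $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$, whose eigenvalues are the numbers $\pm\sigma_k$ and zeros.

\section{Proof of Proposition~\ref{prop:readings}}

Inequality \eqref{eq:basic} and both lemmas hold with either meaning of $R_i$. We also need a crude bound. Row $i$ of $\hat Z$ is the centered version of $(\log(p\hat X_{ij}/a))_j$. Since $\log^2x\le x$ for $x\ge1$,
\[
\|\hat Z_i\|_2^2\le\sum_j\{p\hat X_{ij}/a+(\kappa-1)^2\}\le\kappa^2p/a.
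\]
Likewise $\|Z^*_i\|_2^2\le p/a$. With $y=\alpha N/(8n)$ and $\delta\ge6$, we get
\begin{equation}\label{eq:crude}
\|\Delta\|_F^2\le\frac{4\kappa^2np}{a}\le\frac{y\,\tau^2}{4\log d}.
\end{equation}

(i) Suppose first that $y\ge2\log d$. Let $\Omega$ be the event that $N_i/N\ge\alpha/(2n)$ for all $i$. The binomial Chernoff bound $\Prob(N_i<\E N_i/2)\le e^{-\E N_i/8}$ gives
\[
\Prob(\Omega^c)\le ne^{-y}\le e^{-y/2}\le\min(1/d,1/y).
\]
On $\Omega$, the proof of Theorem~\ref{thm:general} applies with $\alpha/2$, that is, with $2\tau$.

Suppose next that $y<2\log d$. Then $\|\Delta\|_2\le\tau$ by \eqref{eq:crude}. When $\|G\|_2\le\lambda/2$, inequality \eqref{eq:basic} and $J\ge0$ give $\|\Delta\|_*\le4\Phi$. Therefore
\[
\|\Delta\|_F^2\le\tau\|\Delta\|_*\le4\tau\sum_k\min\{\sigma_k(Z^*),\tau\}\le4\rho_q\tau^{2-q}.
\]

(ii) Define $\mu$ and $\tau$ with $\kappa_\epsilon$, and let $\xi=(\|G\|_2-\lambda)_+$. Lemma~\ref{lem:score} gives $\Prob(\xi>s\lambda)\le e^{-2s}/d$ for $s\ge0$, so $\E\xi^2\le\lambda^2/d$. On $\Omega$, inequality \eqref{eq:basic} yields $(\mu/2)\|\Delta\|_F\le2\lambda\sqrt r+\xi\sqrt d$. Hence $\E(\|\Delta\|_F^2\one_\Omega)\le9r\tau^2$. For fixed depths $\Omega$ always holds. For random depths with $y\ge2\log d$, the event $\Omega^c$ contributes at most $\tau^2$, by \eqref{eq:crude} and $\Prob(\Omega^c)\le1/y$. If $y<2\log d$, then $\|\Delta\|_F^2\le\tau^2$ always. \qed

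\section{Proof of the Lower Bounds}

Centering the rows of a matrix leaves $\cL_N$ unchanged and does not increase the nuclear norm. So for $\epsilon=0$ the estimator minimizes the objective over all of $\Reals^{n\times p}$, and its residual matrix satisfies
\begin{equation}\label{eq:kkt}
M:=W-\diag(N_i)\hat X=N\lambda Q
\end{equation}
for a subgradient $Q$ of the nuclear norm at $\hat Z$. If $\hat Z=U\Sigma V^T$ is a compact singular value decomposition, every such subgradient has the form $Q=UV^T+Q'$ with $U^TQ'=0$, $Q'V=0$ and $\|Q'\|_2\le1$ \cite{Watson}. Thus, with $H=V\Sigma V^T\succeq0$,
\begin{equation}\label{eq:polar}
\|Q\|_2\le1,\qquad Q^T\hat Z=H,\qquad HQ^T=\hat Z^T.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:counter}}

We show that an accurate estimate forces $\lambda$ to be small, while its residuals force $\lambda$ to be large. The second half is in the spirit of the noise barrier of \cite{Bellec}.

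\emph{The matrix.} Let $k=\lfloor\eta\sqrt n\rfloor$, where $\eta>0$ is an absolute constant fixed below. Let $u,w\in\Reals^n$ be the unit vectors proportional to the indicators of $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$. Put
\[
h=\tfrac13\sqrt{k(n-k)},\qquad A=h(2uw^T+2wu^T-3ww^T),\qquad Z^*=\tfrac1{\sqrt2}(A,\,-A).
\]
The entries of $A$ are $0$, $2/3$ and $-\sqrt{k/(n-k)}$. So $Z^*\one_p=0$ and, for large $n$, $|Z^*_{ij}|\le1$ and $pX^*_{ij}\in[e^{-2},e^2]$. The singular value decomposition is $Z^*=hx_1y_1^T+4hx_2y_2^T$, where
\[
x_1=\frac{2u+w}{\sqrt5},\qquad x_2=\frac{u-2w}{\sqrt5},\qquad
y_1=\frac1{\sqrt2}\binom{x_1}{-x_1},\qquad y_2=\frac1{\sqrt2}\binom{-x_2}{x_2}.
\]

\emph{Two events.} In each row, group the cells in columns $k+1,\dots,n$ into $\lfloor(n-k)/2\rfloor$ disjoint ordered pairs. The matrix $Z^*$ is constant on each pair. Call a pair $(i,j),(i,j')$ \emph{split} if $W_{ij}=0<W_{ij'}$. With $m=pX^*_{ij}$, this has probability $(1-m/p)^p-(1-2m/p)^p$ for fixed depths and $e^{-m}-e^{-2m}$ for Poisson depths. For large $n$, both exceed a positive absolute constant. The rows are independent, so the number of split pairs has variance at most $n^3$. Also, $\sum_{i,j\le k}W_{ij}$ has mean and variance at most $e^2k^2$, and $e^2<8$. By Chebyshev's inequality, with probability tending to one,
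\begin{equation}\label{eq:events}
\text{at least $c_0n^2$ pairs are split}\qquad\text{and}\qquad\sum_{i,j\le k}W_{ij}\le8k^2,
\end{equation}
where $c_0>0$ does not depend on $\eta$. Fix $\eta^2=c_0/20000$. Assume \eqref{eq:events}, and suppose that some $\lambda>0$ gives $\|\Delta\|_F\le h/20$.

\emph{The residuals are small.} Let $(\sigma,x,y)$ be either singular triple of $Z^*$. As in the perturbation theory of the polar factor \cite{RCLi}, the relations \eqref{eq:polar} give
\[
(H+\sigma I)(Q^Tx-y)=\Delta^Tx-Q^T\Delta y.
\]
Since $H\succeq0$ and $\sigma\ge h$, we get $\|Q^Tx-y\|_2\le2\|\Delta\|_2/h\le1/10$. Let $\bar u=\binom u0\in\Reals^p$. From $u=(2x_1+x_2)/\sqrt5$,
\[
u^TQ\bar u\ge\frac{(2y_1+y_2)^T\bar u}{\sqrt5}-\frac3{10\sqrt5}=\frac3{\sqrt{50}}-\frac3{10\sqrt5}>\frac14.
\]
We have $M\le W$ entrywise, and $u,\bar u\ge0$. So \eqref{eq:kkt} and \eqref{eq:events} give $N\lambda/4\le u^TM\bar u\le u^TW\bar u\le8k$. Consequently
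\begin{equation}\label{eq:small}
\|M\|_F^2\le n(N\lambda)^2\le1024\,nk^2<c_0n^2/10.
\end{equation}

\emph{The residuals are large.} A pair with $\hat X_{ij'}>2\hat X_{ij}$ has $\Delta_{ij'}-\Delta_{ij}>\log2$, and hence $\Delta_{ij}^2+\Delta_{ij'}^2>1/5$. There are at most $5\|\Delta\|_F^2=O(n^{3/2})$ such pairs. Every other split pair satisfies
\[
M_{ij'}-2M_{ij}=W_{ij'}+N_i(2\hat X_{ij}-\hat X_{ij'})\ge1,
\]
and hence $M_{ij}^2+M_{ij'}^2\ge1/5$. So $\|M\|_F^2\ge c_0n^2/5-O(n^{3/2})$, which contradicts \eqref{eq:small} for large $n$.

Thus, on the event \eqref{eq:events}, every $\lambda>0$ gives $\|\Delta\|_F^2>h^2/400=k(n-k)/3600\ge cn^{3/2}$. \qed

\subsection{The tuning parameter and the constants}
\label{app:constants}

The depths are fixed throughout this subsection.

\emph{A floor alone does not repair the printed theorem.} Take $Z^*=0$, $r=1$, $\epsilon=1/(2p)$ and $N_i=N/n$. Let $N\to\infty$ with $n=p$ fixed and $N\lambda$ bounded, as in \cite{LLC}. By \eqref{eq:kkt}, the unconstrained fit has $\hat X_i=W_i/N_i+O(1/N)$, so the floor is inactive with probability tending to one. By the delta method, $N\|\Delta\|_F^2/(np)$ converges in law to $\chi^2_{n(p-1)}$. For large $n$, this is incompatible with the bound $Cd\log d$ that \eqref{eq:printed} would give.

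\emph{The factor $\alpha^{-2}$ is attained.} Let $n,p$ be even and $\beta=2$. Give half of the samples share $\alpha/n$ and the row $Z_i^*=t(\one_{p/2}^T,-\one_{p/2}^T)$. Give the others share $(2-\alpha)/n$ and $Z_i^*=0$. In the first group $pX^*_{ij}=1\pm\tanh t$, so $b\le2$ and \eqref{eq:lambda} does not depend on $t$. Choose $t>0$ with $\|Z^*\|_F=np\lambda/(2\alpha)$. On the event $\|G\|_2\le\lambda/2$,
\[
\|\nabla\cL_N(0)\|_2\le\|G\|_2+\frac{\alpha}{np}\|Z^*\|_F\le\lambda.
\]
So $\hat Z=0$, the minimizer being unique by strict convexity on $\cS_\epsilon$. Then $\kappa=1$ and $\|\Delta\|_F^2=a^2\tau^2/16$. Since $a\to1$ as $N\to\infty$, Theorem~\ref{thm:general} with $q=0$ and $\rho_0=1$ is sharp up to an absolute constant, for every $\alpha$.

\emph{Subsampling restores $\alpha^{-1}$.} Keep $\min_iN_i$ randomly chosen reads from each sample, $N'\ge\alpha N$ in all, and take $\epsilon=a/p$. If $N'\ge d\log d$, Theorem~\ref{thm:general} applies to these data with $\alpha=\beta=1$. It gives the bound $\rho_q\tau_1^{2-q}$, where
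\[
\tau_1^2=\frac{4\delta^2npb\,d\log d}{a^2N'}\le\frac{4\delta^2npb\,d\log d}{\alpha a^2N}.
\]
If $N'<d\log d$, the estimate $0$ obeys the same bound, because $\|Z^*\|_2^2\le np/a\le\tau_1^2$.

\emph{Very deep sequencing needs no floor.} For $\epsilon=0$, equation \eqref{eq:kkt} reads $\diag(R_i)(\hat X-X^*)=G-\lambda Q$. On the event $\|G\|_2\le\lambda$, this gives $|\hat X_{ij}-X^*_{ij}|\le2n\lambda/\alpha$. The right-hand side is at most $a/(2p)$ once $N\ge16\delta^2(\beta\vee b)\,npd\log d/(\alpha a)^2$, and then $\kappa\le1+\log2$.

\end{document}
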